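# ON THE NUMBER OF ITERATIONS NEEDED BY BLOCK-BASED ICA ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FastICA and related algorithms read one block of N measurements many times. This paper asks how many readings are needed to extract one of m sources. We allow arbitrary nonlinearities, unlimited computation, and unlimited storage of earlier results, and we limit only the number S of bits accumulated during one in-order reading. The sources are identically distributed, bounded, symmetric signals in Gaussian noise, with overall kurtosis κ and orthogonal mixing. For signal-to-noise ratios (SNRs) polynomially small in m, we prove that every procedure needs at least a constant times m⁴/(κ²NS log³m) iterations. A modified FastICA algorithm attains this bound up to logarithmic factors when, again up to logarithms, m² ≤ κ²N ≤ m³ and m ≤ S ≤ m⁴/(κ²N). For one non-Gaussian source at a small fixed SNR, we prove a lower bound of order (m³/N)^{1/2} for procedures that use only matrix-vector products with the data.

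## 1. INTRODUCTION

Many algorithms for blind source separation and independent component analysis (ICA) are block-based: each iteration forms averages over the same N measurements. We take the measurements to be exactly white, such that

v(n) = Γs(n), 1 ≤ n ≤ N, (1)

where Γ = [a₁ ⋯ a_m] is orthogonal and the i.i.d. vectors s(n) have independent, zero-mean, unit-variance entries. The single-unit FastICA algorithm [1] computes

y(n) = wᵀv(n), w ← (1/N) Σ_n [f(y(n))v(n) − f′(y(n))w] (2)

and normalizes the result. With c = Γᵀw, performance is measured by the inter-channel interference

ICI = ‖c‖²/max_i c_i² − 1. (3)

A random w has an ICI of order m/log m.

For f(y) = y³ and N = ∞, (2) reduces to c_i ← κ_i c_i³, where κ_i is the kurtosis of the ith source. Douglas [2] used this recursion to ask how many iterations a unit needs, and observed that each iteration divides the average ICI by about three; see also [3]. That analysis does not say how the answer depends on N, or whether another algorithm could do better.

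Later work gives partial answers. For kurtoses bounded away from zero, Auddy and Yuan [4] show that order m samples suffice with unlimited computation, whereas low-degree polynomial estimators need about m². Ricci, Bardone, and Goldt [5] analyze the first FastICA step. Lower bounds are known for general first-order methods run for a fixed number of iterations [6], and for single-pass tests of non-Gaussianity [7].

The closest result is due to Dudeja and Hsu [8]. For one weakly non-Gaussian source, they show that T passes with S bits of memory require κ²NTS to be at least about m³. This gives nothing beyond the statistical limit κ²N ≳ m once an algorithm stores an (m × m) matrix. They obtain the exponent four for certain asymmetric tensor problems, but not for ICA.

In this paper, we consider the following class. A *block-based procedure* has an S-bit register and an unlimited record.

1. In each of T iterations, it reads v(1), …, v(N) in order. After each sample, it overwrites the register with any measurable function of that sample, the register, the record, the time indices, and a random seed.
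2. At the end of each iteration, it appends the register to the record.

The output w is any function of the record and the seed. With finite-precision accumulators, this class contains FastICA with any nonlinearity and orthogonalization, gradient and quasi-Newton methods, restarts, and extrapolation from all past iterates.

Our lower bounds use sources of the form

s_i = ρd_i + (1 − ρ²)^{1/2}ν_i, (4)

where ν_i is standard Gaussian and independent of d_i. The signals d_i have any one fixed, bounded, symmetric, unit-variance distribution with kurtosis κ_d ≠ 0. Binary and uniform signals are examples. Each s_i has kurtosis κ = ρ⁴κ_d.

For ρ ≤ m⁻¹³, we prove that the ICI remains of the order of a random guess until κ²NTS reaches order m⁴/log³m (Theorem 2). We then attain this bound up to logarithms over the range stated in the abstract (Theorem 3). Finally, we prove the weaker fixed-SNR bound (Theorem 4).

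Throughout, m is sufficiently large, and C denotes constants that depend only on the distribution of d_i unless stated otherwise. The norm ‖·‖ is the Euclidean or Frobenius norm, and ‖·‖_p is the L^p norm of a random variable.

## 2. STATISTICAL ANALYSIS OF BLOCK-BASED PROCEDURES

In Sections 2 and 3, all sources follow (4), and

0 < ρ ≤ m⁻¹³, S ≥ log m, κ²N ≥ 1, κ²NTS ≤ m⁴/(C₀ log³m), (5)

where C₀ ≥ 1 is chosen later. We condition on the seed.

Two standard inequalities are used for p ≥ 2. A degree-k polynomial F in Gaussian variables satisfies ‖F‖_p ≤ p^{k/2}‖F‖₂ (hypercontractivity). Martingale differences ξ_j satisfy [9]

‖Σ_j ξ_j‖_p² ≤ p Σ_j ‖ξ_j‖_p². (6)

As in [8, 10], we cut the data into sub-blocks and watch the register at their boundaries. Define

L = ⌈24m⁻⁵¹/κ²⌉, K = ⌈N/L⌉, J = KT, b = 63TS, η² = Lκ²m/24.

There are K sub-blocks of length L, the last padded with unused samples. By (5),

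m⁻⁵⁰ ≤ η² ≤ 2m⁻⁵⁰, L ≥ m⁵³/C, K ≥ m⁵¹/48, KL ≤ 2N, J ≤ m⁵⁹, b ≤ m⁴. (7)

At the end of each sub-block, we replace the register by a uniformly random string with probability m⁻⁶². This changes any output probability by at most m⁻³, so it suffices to study the modified procedure. Call the resulting register values z₁, …, z_J the *transcript*.

Let P_Γ denote probability under (1), and let P₀ denote probability under standard Gaussian data. Given the earlier transcript and the data, the probability of z_j depends only on the current sub-block, and it lies in [e^{−63S}, 1]. Collecting these factors by sub-block gives

P_Γ(z₁, …, z_j) = Π_{k=1}^K E₀{G_k Λ_Γ}, e^{−b} ≤ G_k ≤ 1. (8)

Here Λ_Γ is the likelihood ratio of one sub-block. The weight G_k is a function of the kth sub-block that is determined by z₁, …, z_j and does not depend on Γ.

Let h(v) be the symmetric fourth-order tensor with ⟨h(v), a^{⊗4}⟩ = He₄(aᵀv)/√24 for unit vectors a, where He_k is the kth Hermite polynomial. Under P₀, it has zero mean and identity covariance on symmetric tensors. Summing over one sub-block, define

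H = L^{−1/2} Σ_n h(v(n)), μ(G) = E₀{GH}/E₀{G}, θ_Γ = κ(L/24)^{1/2} Σ_i a_i^{⊗4},

such that ‖θ_Γ‖ = η.

At step j, let G be the weight of the current sub-block, and let G_z be its new weight if z_j = z. Put Δ_j(z) = μ(G_z) − μ(G). Since Σ_z G_z = G, this increment has zero conditional mean under P₀. Let Δ° denote the orthogonal projection of Δ onto traceless symmetric tensors, and define the quadratic forms

Φ_j(A) = Σ_{l≤j} Σ_z P₀(z | z_{<l}) ⟨A, Δ_l°(z)⟩². (9)

These forms increase with j, and Φ_j is a function of z_{<j} alone.

**Theorem 1:** Under (5), every weight in (8) satisfies ‖μ(G)‖ ≤ C√b. Moreover, uniformly in Γ, j, z, and the earlier transcript,

P_Γ(z | z_{<j}) = P₀(z | z_{<j}) [1 + ⟨θ_Γ, Δ_j(z)⟩ + O(m⁻³⁰)]. (10)

**Corollary 1.1:** For all orthogonal Γ and Γ′,

Σ_z P_Γ(z | z_{<j})²/P_{Γ′}(z | z_{<j}) ≤ 1 + 4(Φ_j − Φ_{j−1})(θ_Γ − θ_{Γ′}) + Cm⁻⁶⁰. (11)

Furthermore, with B = CKb for a suitable C,

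P_Γ(tr Φ_J > B) ≤ e^{−m}. (12)

*Proof:* By Mehler's formula, the density of (4) relative to the standard Gaussian is

ℓ_ρ(x) = Σ_k ρ^k E{He_k(d)} He_k(x)/k!.

The odd terms and the second term vanish. Since d is bounded, Cramér's inequality gives |E{He_k(d)}| ≤ C√(k!). Hypercontractivity then yields

‖ℓ_ρ − 1‖_b ≤ Cb²ρ⁴, ‖ℓ_ρ − 1 − κHe₄/24‖_b ≤ Cb³ρ⁶. (13)

Under P₀, Λ_Γ is a product of Lm independent factors 1 + ξ_l, each distributed as ℓ_ρ. Let Λ_l be the partial products, and set

x = bLm‖ξ₁‖_b² ≤ Cb⁵η² ≤ Cm⁻³⁰.

Applying (6) to Λ_l − 1 = Σ_{i≤l} ξ_iΛ_{i−1} shows that y = max_l ‖Λ_l − 1‖_b satisfies y ≤ √x(1 + y). Thus y ≤ 2√x. A second application gives

‖Λ_Γ − 1 − Σ ξ_l‖_b = ‖Σ ξ_l(Λ_{l−1} − 1)‖_b ≤ 2x.

By (6) and (13), ‖Σ ξ_l − ⟨θ_Γ, H⟩‖_b ≤ Cb^{7/2}ηρ² ≤ m⁻³⁰. Therefore,

‖Λ_Γ − 1 − ⟨θ_Γ, H⟩‖_b ≤ Cm⁻³⁰. (14)

Next, let A be a unit symmetric tensor and let ζ_n = ⟨A, h(v(n))⟩. Hypercontractivity, (6), and (7) give

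‖Σ ζ_n²‖_{b/2} ≤ L + 2b⁴(bL)^{1/2} ≤ 2L.

Symmetrization and Khintchine's inequality then yield

‖⟨A, H⟩‖_b ≤ C√b. (15)

For any F and any weight G with values in [e^{−b}, 1], Jensen's inequality gives |E₀{GF}|/E₀{G} ≤ e‖F‖_b. Applied to (15), this bounds μ(G). Applied to (14), it gives

E₀{GΛ_Γ}/E₀{G} = 1 + ⟨θ_Γ, μ(G)⟩ + O(m⁻³⁰),

in which the linear term is O(m⁻²³). By (8), dividing this expression for G_z by the one for G proves (10).

For the corollary, contracting Σ_i a_i^{⊗4} over two indices gives Σ_i a_i a_iᵀ = I for every Γ. Hence θ_Γ − θ_{Γ′} is traceless. The left-hand side of (11) equals 1 + Σ_z (P_Γ − P_{Γ′})²/P_{Γ′}, and P_{Γ′} ≥ P₀/2. Substituting (10) proves (11).

To prove (12), let Y_j = ‖μ(G_{z_j})‖² − ‖μ(G)‖². Then |Y_j| ≤ Cb, and telescoping within each sub-block gives Σ_j Y_j ≤ CKb. The conditional mean of Y_j under P₀ is Σ_z P₀(z | z_{<j})‖Δ_j(z)‖², which is at least tr(Φ_j − Φ_{j−1}). By (10), the conditional mean under P_Γ differs from it by O(bm⁻²³), and these differences total at most Kb. By Azuma's inequality, the sum of the conditional means exceeds Σ_j Y_j + Kb with probability at most exp(−K/(CT)) ≤ e^{−m}. ∎

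## 3. A LOWER BOUND ON THE NUMBER OF ITERATIONS

The form Φ_j measures how closely the procedure has examined each direction in the space of cumulant tensors. Eqn. (12) limits the total, but an adaptive procedure might steer this effort toward one source. We rule this out by comparing the true mixture with a reflected one in which a chosen direction has been drawn afresh. The comparison uses a stopped second-moment bound on a likelihood ratio, a device related to that of [11].

**Theorem 2:** Let all m sources follow (4), and let Γ be uniformly distributed on the orthogonal group. There is a constant C₀ such that, under (5), every block-based procedure satisfies

ICI ≥ m/(64 log m) − 1 (16)

with probability at least 1 − m⁻².

*Proof:* We proceed in four steps.

*Step 1: random directions.* Let Φ(A) = Σ_l ⟨A, φ_l⟩², where the φ_l are traceless symmetric tensors with Σ_l ‖φ_l‖² ≤ B. For a standard Gaussian vector g, tracelessness gives E{⟨φ_l, g^{⊗4}⟩²} = 24‖φ_l‖². By hypercontractivity,

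‖Φ(g^{⊗4})‖_p ≤ 24(2p)⁴B.

Write g = ‖g‖x, where x is uniform on the sphere and independent of ‖g‖, and note that E{‖g‖^{8p}} ≥ m^{4p}. Markov's inequality with p = 31 log m gives

P(Φ(x^{⊗4}) > β) ≤ m⁻³¹, where β = CB log⁴m/m⁴. (17)

*Step 2: reflections.* Let 𝒰 contain the normalized non-zero vectors ±e_i ± e_j ± e_k ± e_l, with repeated indices allowed. This set contains every e_i and has at most 16m⁴ elements. Call Φ *balanced for* Γ if Φ((Γu)^{⊗4}) ≤ β for all u ∈ 𝒰.

For I = (i, j, k, l), put a_I = a_i ⊗ a_j ⊗ a_k ⊗ a_l. With independent random signs ε₁, …, ε₄, the symmetrization of a_I is

(1/24) E{ε₁ε₂ε₃ε₄ (ε₁a_i + ε₂a_j + ε₃a_k + ε₄a_l)^{⊗4}}.

Since Φ^{1/2} is a seminorm, a balanced form satisfies Φ(a_I) ≤ Cβ for every I.

Fix u ∈ 𝒰, let x be uniform on the sphere, and set

y = (u − x)/‖u − x‖, O = I − 2yyᵀ.

The reflection O exchanges u and x. We claim that any fixed form balanced for Γ satisfies

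E_x{Φ(θ_{ΓO} − θ_Γ)} ≤ Cβη²/m. (18)

To see this, write θ_{ΓO} − θ_Γ = ±(η/√m) Σ_I D_I a_I, where

D = Σ_i [(e_i − 2y_i y)^{⊗4} − e_i^{⊗4}].

Let σ_i = 1 on the support of u, and let the remaining σ_i be independent random signs. Replacing each y_i by σ_i y_i preserves the distribution of y. It multiplies D_I by σ_I = σ_iσ_jσ_kσ_l.

With ω_i = |y_i|, the entries of D are bounded in absolute value by those of

D̄ = Σ_i [(e_i + 2ω_iω)^{⊗4} − e_i^{⊗4}].

Every E{σ_Iσ_{I′}} is zero or one. Expanding the quadratic form and applying the Cauchy–Schwarz inequality to each term therefore gives

E_σ{Φ(Σ_I σ_I D_I a_I)} ≤ Cβ E_σ{(Σ_I σ_I D̄_I)²}.

Put t = Σ_i ω_iσ_i. Because ‖ω‖ = 1,

|Σ_I σ_I D̄_I| = |Σ_i [(1 + 2ω_iσ_i t)⁴ − 1]| ≤ 32t² + 32|t|³ + 16t⁴.

The variable t is a constant of size at most two plus a random sign sum of variance at most one. Thus E{t⁸} ≤ C, which proves (18).

By (7), βη²/m ≤ Cκ²NTS log⁴m/m⁴. We now choose C₀ in (5) so that the right-hand side of (18) is at most (log m)/8.

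*Step 3: change of measure.* Let τ be the largest j ∈ {0, …, J} for which tr Φ_j ≤ B and Φ_j is balanced for Γ. Given Γ, it is a stopping time, because the forms increase and Φ_{j+1} is known at time j.

Normalize the output so that ‖w‖ = 1, and define subsets of the sphere by

𝒜_j = {x : tr Φ_{j+1} ≤ B and Φ_{j+1}(x^{⊗4}) > β}, 0 ≤ j < J,

𝒜_J = {x : (wᵀx)² > 64 log m/m}.

Each 𝒜_j is determined by z₁, …, z_j. The non-empty sets with j < J are nested. By (17) and the usual bound for spherical caps, the union 𝒜 of all these sets has uniform measure at most m⁻³⁰ for every transcript.

Fix u ∈ 𝒰, draw x independently as in Step 2, and let Γ′ = ΓO. Let τ′ be the largest j ≤ τ for which Φ_j(θ_Γ − θ_{Γ′}) ≤ (log m)/4. When the data come from Γ, the vector x is independent of Γ and the transcript. By (18), τ′ = τ with conditional probability at least one-half. Hence,

P(Γu ∈ 𝒜_τ) ≤ 2P(Γu ∈ 𝒜_{τ′}). (19)

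Condition on Γ and x, such that τ′ is a stopping time. Let R_j be the ratio of the probabilities of z₁, …, z_j under Γ and Γ′. By (11),

R_j² exp(−4Φ_j(θ_Γ − θ_{Γ′}) − Cjm⁻⁶⁰)

is a supermartingale under P_{Γ′}. Since J ≤ m⁵⁹, we obtain E_{Γ′}{R_{τ′}²} ≤ 2m. Let P′ denote the experiment in which the data come from Γ′. The Cauchy–Schwarz inequality gives

P(Γu ∈ 𝒜_{τ′}) ≤ [2m P′(Γu ∈ 𝒜)]^{1/2}. (20)

By invariance of the uniform distribution, Γ′ is independent of x. Under P′, the vector Γu = Γ′x is therefore uniform and independent of the transcript, so P′(Γu ∈ 𝒜) ≤ m⁻³⁰. Combining (19) and (20) yields

P(Γu ∈ 𝒜_τ) ≤ m⁻¹⁴.

*Step 4: conclusion.* Suppose that tr Φ_J ≤ B and that Γu ∉ 𝒜_τ for all u ∈ 𝒰. Then τ = J by maximality of τ. Taking u = e_i gives c_i² ≤ 64 log m/m for all i, which implies (16). Including the modification made in Section 2, the failure probability is at most 16m⁻¹⁰ + e^{−m} + m⁻³ ≤ m⁻². ∎

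*Discussion:* In the low-SNR regime of (5), the theorem has several consequences.

1. A procedure with U units and O(log m)-bit words has S = O(Um log m). It spends order NUm operations per iteration, so it needs at least order m⁴/(κ² log⁴m) operations in all. No choice of nonlinearity, block length, number of units, or acceleration scheme avoids this cost.
2. To finish in polylogarithmically many iterations, a single-unit procedure needs κ²N ≥ m³, and a full-matrix procedure needs κ²N ≥ m², both up to logarithms. The second statement is an unconditional counterpart of the low-degree barrier in [4].
3. Identical kurtoses make θ_Γ − θ_{Γ′} traceless. Equivalently, the weighted covariance E{‖v‖²vvᵀ} used in [12] is uninformative. With only one non-Gaussian source, that matrix reveals the source, which accounts for the exponent three in [8].

The exponent 13 has not been optimized. Some restriction on the SNR is to be expected for so wide a class, since at a fixed SNR a procedure can copy O(m) samples into its record and search exhaustively as in [4].

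## 4. CONVERGENCE OF A MODIFIED FASTICA ALGORITHM

As noted in [2], cubic FastICA is a power step with the matrix Q(wwᵀ), where

Q(M) = Σ_i κ_i (a_iᵀMa_i) a_i a_iᵀ = E{(vᵀMv − tr M)vvᵀ − M − Mᵀ}. (21)

When κ²N is much less than m³, sampling noise dominates this step at a random w. We suppress the noise by applying estimates of Q repeatedly, as in the unfolding method of [13]. Between applications, the matrix is compressed to rank r.

Let k = ⌈log m⌉. Split the data into k(k + 1) sub-blocks of length N₀ = ⌊N/(k(k + 1))⌋, and let Q̂ denote the sample version of (21) on a sub-block not yet used. Let G be an (m × r) matrix of independent Gaussian entries with zero mean and variance 1/r. One update of a unit vector w is

M₀ = wwᵀ, M_{j+1} = [Q̂(M_j)G]Gᵀ for 0 ≤ j < k, w ← Q̂(M_k)w, (22)

followed by normalization. We perform k updates from a uniformly random start, as listed in Table 1.

Each column of Q̂(M_j)G is a sum of m-vectors over a sub-block. A register that holds U such sums obtains all r columns in ⌈r/U⌉ readings, while M_j remains available from the record and the seed.

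**Table 1:** The modified algorithm in MATLAB. Each `v{i,j}` is an (N₀ × m) sub-block.

```
Q = @(x,A,B,Y) x'*((sum((x*A).*(x*B),2) - trace(B'*A)) ...
      .*(x*Y))/size(x,1) - A*(B'*Y) - B*(A'*Y);
G = randn(m,r)/sqrt(r);  w = randn(m,1);
for i=1:k
  w = w/norm(w);  A = w;  B = w;
  for j=1:k
    A = Q(v{i,j},A,B,G);  B = G;
  end
  w = Q(v{i,k+1},A,B,w);
end
```

**Theorem 3:** Let the sources in (1) satisfy ‖s_i‖_p ≤ C₁p for all p ≥ 2. They need not follow (4) or be identically distributed. Put κ = max_i |κ_i|, and suppose that

m² log⁴⁰m ≤ κ²N ≤ m³, r = ⌈m³ log³⁸m/(κ²N)⌉. (23)

For any integer U ≥ 1, the algorithm can be run as a block-based procedure with

S ≤ CUm log N, T ≤ C⌈r/U⌉ log²m.

It attains ICI ≤ 1/log m with probability at least 1 − C/log m, for every Γ. The constants depend only on C₁.

**Corollary 3.1:** Fix A ≥ 13. Let all sources follow (4) with m^{−A} ≤ ρ ≤ m⁻¹³, let N satisfy (23), and let Cm log m ≤ S ≤ m⁴/(κ²N). Let T* be the least number of iterations with which some block-based procedure attains ICI ≤ 1 with probability at least one-half for every Γ. Then, with C also depending on A,

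m⁴/(Cκ²NS log³m) ≤ T* ≤ Cm⁴ log⁴¹m/(κ²NS). (24)

*Proof:* We use source coordinates, in which G and the initial vector have unchanged distributions.

*Sampling noise.* For fixed x and M, (6) gives

‖xᵀs‖_p ≤ Cp^{3/2}‖x‖, ‖sᵀMs − tr M‖_p ≤ Cp³‖M‖.

Apply Hölder's inequality to one summand of (21), then (6) to the average, and then Markov's inequality with p = 20 log m. For fixed M, x, and y, this gives

|xᵀ[Q̂(M) − Q(M)]y| ≤ (σ/2)‖M‖‖x‖‖y‖, σ = log⁷m/√N₀, (25)

with probability at least 1 − m⁻²⁰.

Let Π = GGᵀ. Since log³⁸m ≤ r ≤ m, standard Gaussian bounds show that, with probability at least 1 − 1/m, every Π_ii lies in [1/2, 2] and the spectral norm of G is at most 3(m/r)^{1/2}. Every column of Π then has norm at most ω = (18m/r)^{1/2}.

Each sub-block is independent of the matrix to which it is applied. We may therefore assume that (25) holds for every entry of [Q̂(M_j) − Q(M_j)]Π and [Q̂(M_k) − Q(M_k)]c in every update.

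With probability at least 1 − 1/m, every ‖v(n)‖² is at most N. After M_j and the multiplying vector are scaled to unit norm, words of O(log N) bits give each average to within N⁻². This rounding error is absorbed by replacing σ/2 with σ.

By (23), ε = mσω/κ is at most C/log¹¹m.

*One update.* Let ‖c‖ = 1 and μ = max_i |c_i| ≥ m^{−1/2}. Define λ = max_i |κ_i|Π_ii, which lies in [κ/2, 2κ]. Let y_j be the diagonal of M_j/λ^j, and let F_j = ‖M_j‖/λ^j. Eqns. (22) and (25) give

|y_{j+1,i} − (κ_iΠ_ii/λ) y_{j,i}| ≤ 2εF_j/m, F_{j+1} ≤ 2ω‖y_j‖ + 2εF_j. (26)

Initially, y_{0,i} = c_i², ‖y₀‖ ≤ μ, and F₀ = 1. We claim that

‖y_j‖ ≤ 2μ, F_j ≤ 2^{−j} + 8ωμ.

Suppose these bounds hold through step j. Then each F up to that step is at most C√m μ. The errors in (26) accumulate to at most Cεkμ/√m per entry, so ‖y_{j+1}‖ ≤ 2μ. The second part of (26) gives the bound on F_{j+1}.

In particular, F_k ≤ 9ωμ. After division by κλ^k, the noise in each entry of the final product is at most σF_k/κ ≤ 9εμ/m. Thus, up to scaling, the update is

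c̃_i = χ_i c_i³ + e_i, |e_i| ≤ δμ²‖c‖/√m, δ = 1/log⁹m, (27)

where χ_i = (κ_i/κ)(κ_iΠ_ii/λ)^k. These coefficients are the same in every update. They satisfy |χ_i| ≤ 1 and max_i |χ_i| ≥ 1/4. Eqn. (27) is the averaged FastICA recursion with a small error, and it is homogeneous in c.

*Repeated updates.* Put π_i = |χ_i|^{1/2}|c_i|, and let index 1 maximize π_i initially. Define

R = μ/π₁, ϑ = max_{i≠1} π_i/π₁.

Represent the initial c as a standard Gaussian vector. With probability 1 − O(1/log m), we have μ ≤ 2(log m)^{1/2}, and the entry with the largest |χ_i| has magnitude at least 1/log m. Then R ≤ 4 log^{3/2}m.

Given the other entries, index i is the maximizer exactly when |c_i| exceeds a threshold. The Gaussian hazard rate at t ≥ 0 is at most 1 + t. Summing over i therefore gives ϑ ≤ 1 − 1/log²m with probability 1 − O(1/log m).

With Δ = δR³, (27) implies

R̃ ≤ (R + Δ)/(1 − Δ), ϑ̃ ≤ (ϑ³ + Δ)/(1 − Δ).

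Over k updates, R at most doubles, and Δ stays below 1/log⁴m. While ϑ ≥ 0.1, we have ϑ̃ ≤ ϑ². Afterwards, ϑ̃ ≤ ϑ/100 + 3Δ. Hence ϑ ≤ 1/log m after O(log log m) updates, and it remains so.

From then on, let I be the norm of (c₂, …, c_m) divided by |c₁|. This ratio starts below √m R, and (27) gives

Ĩ ≤ 2(ϑ² + δR²)(1 + I) ≤ 4(1 + I)/log²m.

After k updates in all, ICI ≤ I² ≤ 1/log m. This proves the theorem.

The corollary follows from Theorem 2 and from Theorem 3 with U = ⌊S/(Cm log N)⌋, since log N = O(log m). ∎

## 5. INITIAL CONVERGENCE AT A FIXED SNR

Let V be the (N × m) data matrix. A *projection procedure* accesses the data only through adaptively chosen products Vw and Vᵀf. Its arithmetic is exact, and its storage is unlimited. One iteration of (2) uses two products, whatever the nonlinearity.

**Theorem 4:** There are constants ρ₀ > 0 and C₂ with the following property. Let s₁ follow (4) with 0 < ρ ≤ ρ₀, let the other sources be Gaussian, and let Γ be uniformly distributed. Suppose that N ≥ C₂m and

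log m ≤ T ≤ (m³/N)^{1/2}/C₂. (28)

Then, with probability at least 1 − 1/m, the output of any projection procedure that uses fewer than T products satisfies c₁²/‖c‖² ≤ 80T/m.

*Proof:* Write a = a₁, α² = 80T/m, and ε = ρα. Count the output as a final product Vw.

After t products, let 𝒲_t be the span of all the vectors w and Vᵀf so far, and let F be an orthonormal basis for the span of the vectors f. We reveal V on 𝒲_t at no charge. Each new query may then be taken as a unit vector orthogonal to 𝒲_t or to F, as appropriate. Let α_t be the length of the projection of a onto 𝒲_t.

*A uniform bound.* We first show that, with probability at least 1 − e^{−m},

Σ_n log ℓ_{ρ|uᵀa|}(uᵀv(n)) ≤ T for all unit u with |uᵀa| ≤ α. (29)

We can write ℓ_ρ(x) = Ψ(ρx, ρ²), where

Ψ(x, t) = (1 − t)^{−1/2} E{exp[(2dx − td² − x²)/(2(1 − t))]}.

For 0 ≤ t ≤ 1/2, this function is even in x and has bounded derivatives. It also satisfies Ψ_xx(0, 0) = Ψ_t(0, 0) = 0. Therefore,

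|Ψ_x| ≤ C|x| min(1, x² + t), |Ψ_t| ≤ C min(1, x² + t).

For ‖y‖ ≤ ε, define ξ_y(v) = Ψ(yᵀv, ‖y‖²) − 1. Its derivative in y along a unit vector e is bounded by C min(εR², ε³R⁴), where R = 1 + |eᵀv| + |yᵀv|/ε is sub-Gaussian. For p ≥ 2, the pth absolute moment of this derivative is thus at most p!Cε⁶(Cε)^{p−2}.

By Bernstein's inequality, the increments of the centered process Σ_n ξ_y(v(n)) exceed C(ε³(Nx)^{1/2} + εx)‖y − y′‖ with probability at most 2e^{−x}. Chaining for such increments on a ball of radius ε in m dimensions [14, Theorem 3.5] bounds the supremum of this process by

C(ε⁴(Nm)^{1/2} + ε²m)

with probability at least 1 − e^{−m}.

At y = ρ|uᵀa|u, the projection uᵀv has density ℓ_{‖y‖} relative to the Gaussian. The mean of ξ_y is therefore ‖ℓ_{‖y‖} − 1‖₂² ≤ Cε⁸. Since log ℓ ≤ ℓ − 1, the sum in (29) is at most

C(ε⁴(Nm)^{1/2} + ε²m + Nε⁸).

This is at most T when ρ₀ is small and C₂ is large, which proves (29).

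*The overlap avoids an interval.* Write a = α_t u + (1 − α_t²)^{1/2}u′, with unit vectors u ∈ 𝒲_t and u′ ⊥ 𝒲_t. For Gaussian data, successive conditioning on the answers leaves Vu′ standard Gaussian subject to FᵀVu′ = 0. The likelihood ratio of the answers given a is consequently

[q(0)/φ(0)] Π_n ℓ_{ρα_t}(uᵀv(n)). (30)

Here φ is the standard Gaussian density of FᵀVu′, and q is its conditional density given Vu under the source model, with F, u, and u′ held fixed.

Given also the signals d(n), the entries of Vu′ are independent Gaussian variables with variance at least 1 − ρ². Hence q(0)/φ(0) ≤ (1 − ρ²)^{−T/2} ≤ e^T. When α_t ≤ α and (29) holds, the ratio (30) is at most e^{2T}.

For Gaussian data, a is independent of 𝒲_t, whose dimension is at most T. The Chernoff bound for the beta distribution gives probability at most e^{−10T} to the event α_t² ≥ α²/2. Thus, for every procedure and every t ≤ T,

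P((29) holds and α²/2 ≤ α_t² ≤ α²) ≤ e^{−8T} ≤ m⁻⁸. (31)

*The overlap cannot jump over the interval.* Suppose that α_{t−1}² < α²/2 and α_t² > α². Let p be the component orthogonal to 𝒲_{t−1} of the vector added at step t.

Apart from probability Ce^{−m/C}, the singular values of V lie in [√N/2, 2√N], and 1 ≤ ‖p‖ ≤ 2√N. The lower bound on ‖p‖ is immediate for a query w. For a query f, it holds because, given a, the sequence s₁(n), and the past, the component of Vᵀf orthogonal to both 𝒲_{t−1} and a is standard Gaussian.

Consider a modified procedure that replaces the tth query by (1 − ϑ) times that query plus ϑ times an independent Gaussian vector. This vector has covariance I for a query w and I/N for a query f, and ϑ is uniform on [0, 1]. The added component becomes (1 − ϑ)p + ϑp′.

Given V, the vector p′ is Gaussian on the orthogonal complement of 𝒲_{t−1}, with covariance between I/4 and 4I. With conditional probability at least one-half,

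(aᵀp′)² ≤ C, ‖p′‖² ≤ Cm, dist(p′, span p)² ≥ m/C.

On this event, the modified α_t² is C√N-Lipschitz in ϑ. It exceeds α² at ϑ = 0 and is below 3α²/4 at ϑ = 1. It therefore lies in [α²/2, α²] for a set of ϑ of measure at least α²/(C√N).

Applying (31) to the modified procedure bounds the probability of a jump at step t by C√N α⁻²m⁻⁸ + Ce^{−m/C} ≤ m⁻⁵. Summing this bound and (31) over t proves the theorem. ∎

*Discussion:* In exact arithmetic, Table 1 is a projection procedure with O(r log²m) products, and Theorem 3 applies to this mixture. For fixed ρ ≤ ρ₀ and N as in (23), the least number of products thus lies between (m³/N)^{1/2} and m³/N, up to logarithms. We have not closed this gap. Both bounds place the block length needed for polylogarithmically many iterations at m³, up to logarithms.

## 6. CONCLUSIONS

For identically distributed sources of the form (4) at polynomially small SNR, and in the range of Corollary 3.1, the best block-based procedure needs m⁴/(κ²NS) iterations up to logarithmic factors. Repeated reading of the data and unlimited storage of past results cannot reduce this number. Conversely, a modification of cubic FastICA trades samples for iterations at this rate down to block lengths of about m²/κ². Whether the same law governs projection procedures at a fixed SNR remains open.
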